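\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\fo}{f_{\mathrm{out}}}
\newcommand{\dd}{\mathrm{d}}
\begin{document}

\title{Regression Codes Achieve the Capacity of Finite-Input Memoryless Channels without Sparsity or Spatial Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse Regression Codes (SPARCs) approach capacity over general memoryless channels under Generalized Approximate Message Passing (GAMP) by using large sections and spatial coupling. We show that both can be dropped if the modulator is changed. A real vector is multiplied by an $n\times d$ i.i.d.\ Gaussian matrix. Each entry then receives a log-uniform random gain and a dither, and is quantized modulo one. For every finite-input memoryless channel known to the receiver and every $R$ below capacity, GAMP with the identity input denoiser and injected noise recovers any given vector of the unit ball to within $e^{-nR/d}$. This requires $n/d$ to be large in terms of the gap and the alphabet size, and $d$ to exceed a fixed power of $n/d$. The range of $R$ is optimal, and at fixed $n/d$ the failure probability of the random code decays exponentially in $n$. Rounding gives a capacity-achieving code whose length and number of real operations are polynomial, of large degree, in the inverse gap. With the same modulator, uncoupled SPARCs with exponential power allocation reach arbitrarily small section error rate at all rates below capacity, for every fixed section size $M\ge2$.
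\end{abstract}

\begin{IEEEkeywords}
Sparse Regression Codes, power allocation, capacity-achieving, analog coding, Generalized Approximate Message Passing
\end{IEEEkeywords}

\section{Introduction}
Joseph and Barron introduced Sparse Regression Codes (SPARCs) for the Additive White Gaussian Noise (AWGN) channel \cite{jb12,jb14}. The message selects one column from each size-$M$ section of a Gaussian matrix, and the codeword is a weighted sum of these columns. The standard efficient decoder is Approximate Message Passing (AMP) \cite{bm11,bk17,rgv17}, or its generalization GAMP \cite{rangan} on other channels. With a homogeneous design these decoders generally stop short of capacity. This is an instance of the computational gap of generalized linear models \cite{bkmmz}.

There are two established remedies. Power Allocation (PA) gives the sections unequal weights, and achieves the AWGN capacity as $M\to\infty$ \cite{jb14,rgv17}. Spatial Coupling (SC) makes the matrix band diagonal, so that decoding spreads from a boundary \cite{bk17,rhv21}. Barbier, Dia and Macris showed, at the level of State Evolution (SE), that SC works on general memoryless channels \cite{bdm19}; see also \cite{cobo}. Liu, Xu and Hou \cite{lxh} described the decoding wave on these channels and stated an exponential error bound, whose concentration lemma is deferred to a longer version. They also pointed out that PA was not known to reach capacity on general channels.

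Our starting point is Proposition 2 of \cite{lxh}, which goes back to \cite{bdm19}. It expresses the mutual information $\C$ as half the area under a Fisher information curve $\fo(\sigma)$. Uncoupled GAMP depends on the shape of this curve, and SC is a way to make only the area matter. We change the shape instead. With a periodic modulator, a gain $\lambda$ turns a curve $J(\sigma)$ into $\lambda^2J(\lambda^2\sigma)$. If $\ln\lambda$ is uniform on a long interval of length $\Lambda$, the average curve is
\begin{equation}\label{eq:idea}
\fo(\sigma)\approx\frac1{2\Lambda\sigma}\int_0^\infty J(v)\,\dd v=\frac{\C}{\Lambda\sigma}.
\end{equation}
All channels now have the same shape, $1/\sigma$, and this shape is matched to a decoder that uses no prior at all. The SE becomes, approximately, $\sigma\mapsto(R/\C)\sigma$, which contracts exactly when $R<\C$.

Periodic maps at several scales have been used before, in analog codes \cite{cw98,vc03} and in Boufounos's quantizers \cite{bouf12,bouf11}. The latter have exponentially decaying error, as do adaptive one-bit measurements \cite{bfnpw}. GAMP has been combined with non-monotone nonlinearities in \cite{kgr,zhidkov}, and modulo dithering is classical \cite{ez04}. To our knowledge, none of these schemes has been shown to reach the capacity of a general channel with an efficient decoder.

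\textit{Main contributions:}
We consider memoryless channels that have a finite input alphabet and are known to the receiver. No symmetry or smoothness is assumed. The codes are random, and depend on the channel only through the chosen input distribution.
\begin{itemize}
\item Theorem \ref{thm:main} shows that GAMP, with an i.i.d.\ Gaussian matrix, the identity input denoiser and injected noise, recovers a real $d$-dimensional vector of norm at most one to within $e^{-nR/d}$ for every $R<\C$, under explicit lower bounds on $n/d$ and $d$. In particular, non-adaptive noisy one-bit measurements of this form attain the optimal distortion exponent with an efficient decoder.
\item Corollary \ref{cor} turns this into a capacity-achieving digital code with no seed and no outer code. Its length is polynomial in the inverse gap to capacity.
\item Theorem \ref{thm:pa} shows that, behind the same modulator, ordinary SPARCs with exponential PA reach arbitrarily small section error rate at every $R<\C$ as $n\to\infty$, for every fixed $M\ge2$. This answers the question about PA in \cite{lxh}, provided the modulator may be designed.
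\end{itemize}

Universality under message passing is known for coupled LDPC codes \cite{kru}, fails for Raptor codes \cite{es06}, and was recently obtained for uncoupled LDPC ensembles \cite{ldpc26}. Those results concern sparse graphs and binary-input symmetric channels. Polar codes have a polynomial gap to capacity \cite{gx15,hau14}, and our polynomial does not improve on theirs. What is new here is that a real linear map and a scalar nonlinearity suffice, with a decoder that uses no discrete structure of the message. The proof builds on the Gaussian decomposition of AMP by Li and Wei \cite{lw22,lw24}. We show that its residual contracts in a suitable $\ell_1$ norm, which avoids the factorial dependence on the number of iterations in \cite{rhv21,lxh}.

\textit{Notation}: Rates are in nats. Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\mathbb T=\R/\mathbb Z$ and $x_+=\max\{x,0\}$. The letter $Z$ denotes an independent standard Gaussian variable. Constants in $O(\cdot)$ are absolute, and $\kappa$ is a sufficiently large absolute constant.

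\section{Settings}
\subsection{Code Structure}
Let $\mathcal X$ be an alphabet of size $q\ge2$ and $P$ a distribution on it. The $i$-th symbol passes through a channel $W_i$ from $\mathcal X$ to an arbitrary measurable space. The channels act independently and are fixed before the code is drawn. Put
\[
\C=\frac1n\sum_{i=1}^nI(P,W_i).
\]
When all $W_i$ are equal and $P$ is optimal, $\C$ is the Shannon capacity. The model includes the following cases.
\begin{itemize}
\item \textbf{Binary symmetric and erasure channels:} $q=2$ and $P$ is uniform.
\item \textbf{AWGN channel:} $P$ is supported on a finite constellation, which can be chosen to bring $\C$ arbitrarily close to capacity. The inputs will be i.i.d.\ with law $P$, so the power constraint holds on average over the ensemble.
\end{itemize}

The message is a vector $\bs\beta\in\R^d$ with $\|\bs\beta\|\le1$. Let $\alpha=n/d$. Given a rate $R>0$ and a gap $\Delta\in(0,1]$, define
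\begin{equation}\label{eq:par}
S=\alpha R,\qquad m=\alpha\Delta/8,\qquad\Lambda=S+4m .
\end{equation}
The goal is to recover $\bs\beta$ to within $e^{-S}$, which conveys $dS=nR$ nats.

Split $\mathbb T$ into consecutive arcs of lengths $P(x)$, $x\in\mathcal X$, and let $Q:\mathbb T\to\mathcal X$ return the label of the arc. Draw independently
\[
A_{ij}\sim\mathcal N(0,1),\quad\theta_i\sim\mathrm{Unif}(\mathbb T),
\]
\[
\ln\lambda_i\sim\mathrm{Unif}[-2m,S+2m].
\]
These variables are known at both ends. The channel inputs are
\begin{equation}\label{eq:enc}
x_i=Q(\xi_i),\qquad\xi_i=\lambda_i(\bs A\bs\beta)_i+\theta_i\bmod1 .
\end{equation}
For uniform binary inputs, $Q$ is a square wave.

To send bits $b_{jk}\in\{\pm1\}$, we take
\begin{equation}\label{eq:digits}
\beta_j=d^{-1/2}\sum_{k=1}^Bb_{jk}2^{-k},\qquad1\le j\le d .
\end{equation}
Then $\bs A\bs\beta$ is a superposition of binary sections with exponential PA, in which the $B$ power levels share their columns.

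\subsection{GAMP Decoder}
Let $\overline W_i=q^{-1}\sum_xW_i(\cdot|x)$. The receiver first replaces each output, independently with probability $\alpha^{-2}$, by a fresh sample from $\overline W_i$. From now on $y_i$ is the output after this step, whose only purpose is to keep likelihoods away from zero. Given $\xi_i=u$, the output has a density $\Lk^i_y(u)\in[\alpha^{-2},q]$ with respect to $\overline W_i$. Define
\begin{align}
\Lk^i_{y,v}(u)&=\E\,\Lk^i_y(u+\sqrt vZ),\nonumber\\
g^i_{\mathrm{out}}(p,y,\sigma)&=\partial_p\ln\Lk^i_{y,\lambda_i^2\sigma}(\lambda_ip+\theta_i).\label{eq:gout}
\end{align}
This is the usual GAMP output function \cite{rangan} for the channel from $(\bs A\bs\beta)_i$ to $y_i$.

The decoder follows a geometric schedule of squared errors:
\begin{equation}\label{eq:sched}
\begin{gathered}
\gamma=\frac{\Delta}{16\ln q},\qquad T=\Big\lceil\frac{2S+4m}{\gamma}\Big\rceil,\\
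r=e^{(2S+4m)/T},\qquad\sigma_t=e^{2m}r^{-t}.
\end{gathered}
\end{equation}
Thus $1<r\le e^\gamma$ and $\sigma_T=e^{-2S-2m}$.

\begin{algorithm}[h]
\caption{GAMP with the identity input denoiser}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bs A,\bs\lambda,\bs\theta,\bs y$, and independent $\bs w^t\sim\mathcal N(\bs0,\bs I_d)$
\STATE $\bs\beta^0=\sqrt{\sigma_0/d}\,\bs w^0$, $\bs s^{-1}=\bs0$, $\tau_{-1}=0$
\FOR{$t=0$ to $T-1$}
\STATE $\bs p^t=\bs A\bs\beta^t-d\tau_{t-1}\bs s^{t-1}$
\STATE $s^t_i=g^i_{\mathrm{out}}(p^t_i,y_i,\sigma_t)$ for all $i$
\STATE $\tau_t=-1/\sum_i\partial_pg^i_{\mathrm{out}}(p^t_i,y_i,\sigma_t)$ if the sum is negative, and $\tau_t=0$ otherwise
\STATE $\bs\beta^{t+1}=\bs\beta^t+\tau_t\bs A^\top\bs s^t+\big(\frac{\sigma_{t+1}}d-\tau_t^2\|\bs s^t\|^2\big)_+^{1/2}\bs w^{t+1}$
\ENDFOR
\RETURN $\hat{\bs\beta}=\bs\beta^T$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} is gradient ascent on a smoothed log-likelihood, with an Onsager correction in line 3 and a decreasing amount of smoothing. It has the form of AMP for M-estimation \cite{dm16}. The noise in line 6 raises the predicted squared error $d\tau_t^2\|\bs s^t\|^2$ to the scheduled value $\sigma_{t+1}$.

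The iteration uses $O(ndT)=O(n^2\Delta^{-1}\ln^2q)$ operations, together with $nT$ evaluations of $g_{\mathrm{out}}$ and its derivative. We count operations on real numbers and do not analyze rounding errors.

\section{Decoding Progression According to SE}\label{sec:se}
We work under two conditions on the parameters.
\begin{assumption}\label{as1}
$R+\Delta\le\C$.
\end{assumption}
\begin{assumption}\label{as2}
$\alpha\ge1$ and $\alpha\Delta\ge\kappa\ln(q\alpha)$.
\end{assumption}
Since $\Delta\le1$, enlarging $\kappa$ makes $\alpha$ as large as needed. Using also $\C\le\ln q$, we obtain
\begin{equation}\label{eq:sizes}
\begin{gathered}
\ln(q\alpha)\le\alpha/\kappa,\quad 2/\Delta\le\alpha,\quad 1/\alpha\le\gamma\le1/16,\\
T+1\le\alpha^3,\qquad e^{-m}\le(q\alpha)^{-\kappa/8}.
\end{gathered}
\end{equation}

Consider one channel use and drop its index. Let $\xi$ be uniform on $\mathbb T$ and let $Y$ be the corresponding output. For $v>0$ define
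\begin{align*}
h_v(z)&=\partial_z\ln\Lk_{Y,v}(\xi+\sqrt v\,z),\\
J(v)&=\E\,h_v(Z)^2/v,\\
I(v)&=I(\xi+\sqrt vZ\bmod1;\,Y),
\end{align*}
and put $I(0)=I(\xi;Y)=I(Q(\xi);Y)$. We need three properties of these functions.

\begin{proposition}\label{p1}
The function $h_v$ and its first three derivatives are bounded in absolute value by $\alpha^2$, for all $v$, $\xi$ and $Y$.
\end{proposition}
\begin{proposition}\label{p2}
We have $J(v)=-2I'(v)$ and
\[
\E\,h_v'(Z)=-vJ(v),\qquad\E\,h_v'(Z)^2=-v^2J'(v).
\]
In particular, $J$ is non-increasing.
\end{proposition}
\begin{proposition}\label{p3}
We have $0\le I(0)-I(v)\le3qv^{1/4}$ and $I(v)\le1/v$.
\end{proposition}
Proposition \ref{p2} consists of classical heat flow identities, and is the analogue on the circle of \cite[Propositions 1--3]{lxh}. All three proofs are in Appendix \ref{app:prop}.

Restoring the index, set
\[
\fo(\sigma)=\frac1n\sum_{i=1}^n\E\big[\lambda_i^2J_i(\lambda_i^2\sigma)\big].
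\]
Without the injected noise, the SE of Algorithm \ref{alg} maps a squared error $\sigma$ to $1/(\alpha\fo(\sigma))$. The next lemma makes \eqref{eq:idea} precise, and shows that this map is almost exactly linear.

\begin{lemma}\label{lem:se}
Let $\mu=\frac{\alpha}{\Lambda n}\sum_iI_i(0)$. Under Assumptions \ref{as1} and \ref{as2},
\begin{equation}\label{eq:mu}
r/\mu\le1-3\gamma .
\end{equation}
Moreover, for every $\sigma\in[\sigma_T,\sigma_0]$,
\begin{gather}
\mu-\alpha^{-18}\le\alpha\sigma\fo(\sigma)\le\mu,\label{eq:flat}\\
\frac\alpha n\sum_{i=1}^n\E\,h'_{i,\lambda_i^2\sigma}(Z)^2\le\mu .\label{eq:stab}
\end{gather}
\end{lemma}
\begin{proof}
Revealing whether an output was replaced adds at most the entropy of that event to the mutual information. Hence
\[
I_i(0)\ge I(P,W_i)-\alpha^{-2}(\ln q+2\ln\alpha+1),
\]
and the loss is at most $\Delta/4$. Since $\Lambda=\alpha(R+\Delta/2)$,
\[
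\frac1\mu\le\frac{R+\Delta/2}{R+3\Delta/4}\le1-4\gamma .
\]
Together with $r\le1/(1-\gamma)$, this gives \eqref{eq:mu}.

The variable $v=\lambda_i^2\sigma$ has density $1/(2\Lambda v)$ on an interval $[v_-,v_+]$ with $v_-\le e^{-2m}$ and $v_+\ge e^{2m}$. By Proposition \ref{p2},
\[
\E[vJ_i(v)]=\frac1{2\Lambda}\int_{v_-}^{v_+}J_i=\frac{I_i(v_-)-I_i(v_+)}\Lambda .
\]
By Proposition \ref{p3}, the numerator lies between $I_i(0)-4qe^{-m/2}$ and $I_i(0)$. As $\alpha/\Lambda\le2/\Delta$, \eqref{eq:flat} follows from \eqref{eq:sizes}.

Finally, integrating by parts and using the monotonicity of $J_i$,
\begin{align*}
\E[-v^2J_i'(v)]&\le\frac1{2\Lambda}\Big(v_-J_i(v_-)+\int_{v_-}^{v_+}J_i\Big)\\
&\le\frac1{2\Lambda}\int_0^{v_+}J_i\le\frac{I_i(0)}\Lambda .
\end{align*}
Summing over $i$ gives \eqref{eq:stab}.
\end{proof}

\noindent\textbf{Remark 1.} At squared error $\sigma$, the useful outputs are those for which $\lambda_i^2\sigma$ is neither very small nor very large. Decoding is therefore a wave that travels through the scales, with all coordinates of $\bs\beta$ improving together. Inequality \eqref{eq:flat} says that the wave can keep up with the schedule. Inequality \eqref{eq:stab} will show that finite-length perturbations are damped, by the same factor $r/\mu$.

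\section{Non-asymptotic Performance of the GAMP Decoder}
To pass from the SE to the algorithm we need one more condition.
\begin{assumption}\label{as3}
$d\ge\alpha^{50}$.
\end{assumption}

\noindent\textbf{Remark 2.} The assumptions involve the channels only through $q$ and $\C$. The encoder is determined by $(P,d,S,m)$ and produces i.i.d.\ symbols, and Assumption \ref{as1} reads $\sum_iI(P,W_i)\ge d(S+8m)$. The code is thus rateless for all $n$ such that $\kappa\ln(q\alpha)\le8m\le\alpha\le d^{1/50}$: only the accumulated mutual information matters. We have not optimized any power of $\alpha$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as1}--\ref{as3}, for every $\bs\beta\in\R^d$ with $\|\bs\beta\|\le1$, the output of Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:main}
\mathbb P\big(\|\hat{\bs\beta}-\bs\beta\|>e^{-nR/d}\big)\le\exp\{-n/\alpha^{47}\}.
\end{equation}
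The probability is over the code, the channels and the randomness of the decoder.
\end{theorem}

\textbf{Proof sketch}: The dither makes the error of the decoder evolve as an AMP recursion whose matrix is independent of the channel outputs. We write the normalized error as a Gaussian vector plus a linear combination of earlier such vectors. Gaussian integration by parts and \eqref{eq:stab} show that the $\ell_1$ norm of the coefficients contracts, up to a quadratic term and a sampling error. It therefore stays small for all $T$ iterations. The full proof is in Appendix \ref{app:conc}.

The range of $R$ cannot be enlarged. Suppose that $\C$ is the capacity and $\bs\beta$ is uniform in the unit ball. A guess independent of $\bs\beta$ is within $e^{-nR/d}$ of it with probability at most $e^{-nR}$. By data processing, any scheme that reaches this accuracy with probability $p$ satisfies $pnR\le n\C+\ln2$.

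In the other direction, take $\Delta=\kappa\ln(q\alpha)/\alpha$ and $R=\C-\Delta$, with $\alpha$ so large that $\Delta<\min\{1,\C\}$. The accuracy in \eqref{eq:main} becomes
\[
(q\alpha)^{\kappa}\,e^{-n\C/d}.
\]
For one-bit measurements flipped with probability $\delta$, this is $(2\alpha)^\kappa2^{-\alpha(1-H_2(\delta))}$, where $H_2$ is the binary entropy in bits.

\begin{corollary}\label{cor}
Encode bits by \eqref{eq:digits}, and round each coordinate of $\hat{\bs\beta}$ to the nearest allowed value. Let $\epsilon_{\mathrm{sec}}$ be the fraction of wrong bits. The following hold for every message.

(a) Under Assumptions \ref{as1}--\ref{as3}, for each $\epsilon\in(0,1)$ there is a choice of $B$ with rate at least $R-\ln(4/\epsilon)/(2\alpha)$ and
\[
\mathbb P(\epsilon_{\mathrm{sec}}>\epsilon)\le\exp\{-n/\alpha^{47}\}.
\]

(b) Suppose that Assumption \ref{as1} holds and $n\ge\bar\alpha^{51}$, where $\bar\alpha=2\kappa\Delta^{-1}\ln(qn)$. Then there are $d$ and $B$ with rate at least $R-\Delta$ and block error probability at most $\exp\{-n/\bar\alpha^{47}\}$.
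\end{corollary}
\begin{proof}
A wrongly rounded coordinate has error at least $2^{-B}d^{-1/2}$. So $\|\hat{\bs\beta}-\bs\beta\|\le e^{-S}$ leaves at most a fraction $4^Be^{-2S}$ of wrong coordinates. For (a), take $B=\lfloor\log_2(e^S\sqrt\epsilon)\rfloor$; the rate is $B\ln2/\alpha$, and the claim is trivial if $B\le0$. For (b), take $d=\lfloor2n/\bar\alpha\rfloor$. Then $\bar\alpha/2\le\alpha\le\bar\alpha$, so Assumptions \ref{as2} and \ref{as3} hold. With $\epsilon=1/(2d)$, no coordinate is wrong and the rate loss is $\ln(8d)/(2\alpha)\le\Delta$.
\end{proof}

Lemma \ref{lem:se} also applies to ordinary SPARCs, whose columns are all independent. This is carried out in Appendix \ref{app:pa}.

\section{Future Work}
The boundary scales suggest that $\alpha$ must be of order $1/\Delta$, and the fluctuations at each scale suggest that $d$ must be of order $1/\Delta^2$. We therefore conjecture that a length near $\Delta^{-3}$ suffices, far below what we prove. It would also be useful to remove the injected noise, to analyze finite precision, and to replace $\bs A$ by a fast transform. Finally, a Bayes-optimal input denoiser might replace $d$ in \eqref{eq:main} by the information dimension of a structured signal.

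\begin{thebibliography}{99}
\bibitem{jb12} A.~Joseph and A.~R. Barron, ``Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{jb14} A.~Joseph and A.~R. Barron, ``Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{bm11} M.~Bayati and A.~Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{bk17} J.~Barbier and F.~Krzakala, ``Approximate message-passing decoder and capacity achieving sparse superposition codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{rgv17} C.~Rush, A.~Greig, and R.~Venkataramanan, ``Capacity-achieving sparse superposition codes via approximate message passing decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
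\bibitem{rangan} S.~Rangan, ``Generalized approximate message passing for estimation with random linear mixing,'' in \emph{Proc. IEEE ISIT}, 2011.
\bibitem{bkmmz} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, and L.~Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci.}, vol.~116, 2019.
\bibitem{rhv21} C.~Rush, K.~Hsieh, and R.~Venkataramanan, ``Capacity-achieving spatially coupled sparse superposition codes with AMP decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.
\bibitem{bdm19} J.~Barbier, M.~Dia, and N.~Macris, ``Universal sparse superposition codes with spatial coupling and GAMP decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{cobo} P.~Pascual Cobo, K.~Hsieh, and R.~Venkataramanan, ``Bayes-optimal estimation in generalized linear models via spatial coupling,'' in \emph{Proc. IEEE ISIT}, 2023.
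\bibitem{lxh} Y.~Liu, Y.~Xu, and T.~Hou, ``The error probability of spatially coupled sparse regression codes over memoryless channels,'' arXiv:2409.05745, 2024.
\bibitem{cw98} B.~Chen and G.~W. Wornell, ``Analog error-correcting codes based on chaotic dynamical systems,'' \emph{IEEE Trans. Commun.}, vol.~46, 1998.
\bibitem{vc03} V.~A. Vaishampayan and S.~I.~R. Costa, ``Curves on a sphere, shift-map dynamics, and error control for continuous alphabet sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{bouf12} P.~T. Boufounos, ``Universal rate-efficient scalar quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{bouf11} P.~T. Boufounos, ``Hierarchical distributed scalar quantization,'' in \emph{Proc. SampTA}, 2011.
\bibitem{bfnpw} R.~Baraniuk, S.~Foucart, D.~Needell, Y.~Plan, and M.~Wootters, ``Exponential decay of reconstruction error from binary measurements of sparse signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
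\bibitem{kgr} U.~S. Kamilov, V.~K. Goyal, and S.~Rangan, ``Message-passing de-quantization with applications to compressed sensing,'' \emph{IEEE Trans. Signal Process.}, vol.~60, 2012.
\bibitem{zhidkov} S.~V. Zhidkov, ``Orthogonal transform multiplexing with memoryless nonlinearity: a possible alternative to traditional coded-modulation schemes,'' preprint, 2017.
\bibitem{ez04} U.~Erez and R.~Zamir, ``Achieving $\frac12\log(1+\mathrm{SNR})$ on the AWGN channel with lattice encoding and decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
\bibitem{kru} S.~Kudekar, T.~Richardson, and R.~Urbanke, ``Spatially coupled ensembles universally achieve capacity under belief propagation,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{es06} O.~Etesami and A.~Shokrollahi, ``Raptor codes on binary memoryless symmetric channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{ldpc26} ``Degree scaling near capacity for uncoupled LDPC ensembles under belief propagation,'' arXiv:2612.39978.
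\bibitem{gx15} V.~Guruswami and P.~Xia, ``Polar codes: Speed of polarization and polynomial gap to capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{hau14} S.~H. Hassani, K.~Alishahi, and R.~Urbanke, ``Finite-length scaling for polar codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{lw22} G.~Li and Y.~Wei, ``A non-asymptotic framework for approximate message passing in spiked models,'' arXiv:2208.03313, 2022.
\bibitem{lw24} G.~Li and Y.~Wei, ``A non-asymptotic distributional theory of approximate message passing for sparse and robust regression,'' arXiv:2401.03923, 2024.
\bibitem{dm16} D.~Donoho and A.~Montanari, ``High dimensional robust M-estimation: Asymptotic variance via approximate message passing,'' \emph{Probab. Theory Related Fields}, vol.~166, 2016.
\bibitem{ver} R.~Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' in \emph{Compressed Sensing: Theory and Applications}, Cambridge Univ. Press, 2012.
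\bibitem{gsv} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{bmn} R.~Berthier, A.~Montanari, and P.-M. Nguyen, ``State evolution for approximate message passing with non-separable functions,'' \emph{Inf. Inference}, vol.~9, 2020.
\end{thebibliography}

\appendix
\subsection{Proof of Propositions}\label{app:prop}
\subsubsection{Proof of Proposition \ref{p1}}
Fix $z$, and tilt the law of $Z$ by a density proportional to $\Lk_Y(\xi+\sqrt v(z+Z))$. This density is at most $K=q\alpha^2$. A shift of the Gaussian variable gives
\[
\frac{\Lk_{Y,v}(\xi+\sqrt v(z+a))}{\Lk_{Y,v}(\xi+\sqrt vz)}=\E_{\mathrm{tilt}}\,e^{aZ-a^2/2}.
\]
Hence $h_v$, $h_v'+1$, $h_v''$ and $h_v'''$ are the first four cumulants of the tilted law. Under that law, $\mathbb P(|Z|>x)\le2Ke^{-x^2/2}$. The cumulants are therefore $O(\ln^2K)$, and \eqref{eq:sizes} gives the claim.\hfill$\square$

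\subsubsection{Proof of Proposition \ref{p2}}
The pair $(\xi+\sqrt vZ,Y)$ has density $\rho=\Lk_{y,v}(u)$ with respect to $\dd u\,\overline W(\dd y)$. It solves $\partial_v\rho=\rho''/2$, where primes denote derivatives in $u$. For $v$ in a compact subset of $(0,\infty)$, the function $1/\rho$ and each derivative of $\rho$ are bounded uniformly in $y$. We may thus differentiate under the integrals and integrate by parts on $\mathbb T$.

Put $a=\rho'/\rho$, so that $J=\int\rho a^2$, $h_v=\sqrt v\,a$ and $h_v'=va'$. Then $\int\rho a'=-\int\rho a^2=-J$. The law of $Y$ does not depend on $v$, so
\[
\frac{\dd I}{\dd v}=\frac12\int\rho''\ln\rho=-\frac J2 .
\]
Finally, $\partial_va=a''/2+aa'$ gives
\[
\frac{\dd J}{\dd v}=\int\rho\,(a'^2+2aa''+2a^2a')=-\int\rho\,a'^2,
\]
where we used $\int\rho aa''=-\int\rho(a^2+a')a'$.\hfill$\square$

\subsubsection{Proof of Proposition \ref{p3}}
Let $X=Q(\xi)$ and $\xi'=\xi+\sqrt vZ\bmod1$. Data processing and the chain rule give $0\le I(0)-I(v)\le H(X|\xi')$. The arcs have at most $q$ endpoints, so $p=\mathbb P(Q(\xi')\ne X)\le q\sqrt v$. By Fano's inequality,
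\[
H(X|\xi')\le2\sqrt p+p\ln q\le3qv^{1/4}.
\]
Next, $I(v)\le I(\xi';\xi)$, which is the relative entropy of the wrapped Gaussian law with respect to the uniform law. It is at most their $\chi^2$ divergence, $2\sum_{k\ge1}e^{-4\pi^2k^2v}\le1/v$.\hfill$\square$

\subsection{Concentration on the SE}\label{app:conc}
This section proves Theorem \ref{thm:main}. Fix $\bs\beta$ and set
\[
N=T+1\le\alpha^3,\qquad\eta=\alpha^{-11},\qquad\varepsilon=\alpha^{-18}.
\]
Given $(\bs A,\bs\lambda)$, the phases $\xi_i$ are independent and uniform, because of the dither. Hence the triples $(\lambda_i,\xi_i,y_i)$ are independent of each other and of $\bs A$. Let $\mathcal S$ denote these triples together with all the $\bs w^t$.

Let $h_{t,i}$ be the function $h_v$ of channel use $i$, with $v=\lambda_i^2\sigma_t$. It depends only on the $i$-th triple, and
\[
\sqrt{\sigma_t}\,g^i_{\mathrm{out}}\big((\bs A\bs\beta)_i+\sqrt{\sigma_t}z,y_i,\sigma_t\big)=h_{t,i}(z).
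\]
We write $h_t(\bs z)$ for the vector with entries $h_{t,i}(z_i)$, and similarly for the derivatives. Normalize the iterates by
\begin{gather*}
\bs e_t=\frac{\bs\beta^t-\bs\beta}{\sqrt{\sigma_t}},\qquad\bs z_t=\frac{\bs p^t-\bs A\bs\beta}{\sqrt{\sigma_t}},\\
\bs g_t=h_t(\bs z_t),\qquad D_t=-\bs1^\top h_t'(\bs z_t).
\end{gather*}
Let $\omega_t=d\sqrt r/D_t$ if $D_t>0$, and $\omega_t=0$ otherwise. Let $\bar{\bs w}_t=\bs w^t/\sqrt d$ for $t\ge1$, and
\[
\bar{\bs w}_0=\bs e_0=\bs w^0/\sqrt d-e^{-m}\bs\beta .
\]
With $\bs g_{-1}=\bs0$ and $\omega_{-1}=0$, Algorithm \ref{alg} becomes
\begin{equation}\label{eq:rec}
\begin{aligned}
\bs z_t&=\bs A\bs e_t-\omega_{t-1}\bs g_{t-1},\\
\bs e_{t+1}&=\sqrt r\,\bs e_t+\frac{\omega_t}d\bs A^\top\bs g_t+\nu_{t+1}\bar{\bs w}_{t+1},\\
\nu_{t+1}&=\big(1-\omega_t^2\|\bs g_t\|^2/d\big)_+^{1/2}.
\end{aligned}
\end{equation}
We put $\nu_0=1$, and define $\bs z_T$ and $\bs g_T$ by the same formulas.

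Apply the Gram--Schmidt procedure to $\bs e_0,\dots,\bs e_T$ and to $\bs g_0,\dots,\bs g_T$. Whenever a vector brings no new direction, choose a new orthogonal unit vector by a fixed rule. This gives matrices $\bs V\in\R^{d\times N}$ and $\bs U\in\R^{n\times N}$ with orthonormal columns $\bs v_t$ and $\bs u_t$. The next lemma is a form of the decomposition in \cite{lw22,lw24}.

\begin{lemma}\label{lem:gauss}
There are matrices $\bs\Psi\in\R^{n\times N}$, $\bs\Phi\in\R^{d\times N}$ and $\bs G\in\R^{N\times N}$, each with i.i.d.\ standard Gaussian entries and each independent of $\mathcal S$, such that
\begin{align}
\bs A\bs V&=\bs\Psi+\bs U(\bs\Phi^\top\bs V-\bs G),\label{eq:AV}\\
\bs A^\top\bs U&=\bs\Phi+\bs V(\bs\Psi^\top\bs U-\bs G^\top).\label{eq:AU}
\end{align}
Moreover, column $k$ of $\bs A^\top\bs U-\bs\Phi$ lies in the span of $\bs v_0,\dots,\bs v_k$.
\end{lemma}
\begin{proof}
Draw $\bs G$ independently of everything else. Write $\bs U^\top\bs A\bs V-\bs G=\bs K^++\bs K^-$, where $\bs K^+$ is the strictly upper triangular part. Define
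\[
\bs\Psi=\bs A\bs V-\bs U\bs K^+,\qquad\bs\Phi=\bs A^\top\bs U-\bs V(\bs K^-)^\top .
\]
Then $\bs\Phi^\top\bs V=\bs G+\bs K^+$ and $\bs U^\top\bs\Psi=\bs G+\bs K^-$. This proves \eqref{eq:AV} and \eqref{eq:AU}. The last claim holds because $\bs K^-$ is lower triangular.

Now condition on $\mathcal S$ and reveal $\bs A\bs v_0,\bs A^\top\bs u_0,\bs A\bs v_1,\dots$ in this order. Each query vector is determined by the earlier answers. By induction, the block of $\bs A$ orthogonal to the earlier queries on both sides remains standard Gaussian given those answers, as in \cite{bm11}.

Column $t$ of $\bs\Psi$ is the projection of $\bs A\bs v_t$ orthogonal to $\bs u_0,\dots,\bs u_{t-1}$, plus $\sum_{k<t}G_{kt}\bs u_k$. Column $t$ of $\bs\Phi$ is the projection of $\bs A^\top\bs u_t$ orthogonal to $\bs v_0,\dots,\bs v_t$, plus $\sum_{j\le t}G_{tj}\bs v_j$. Each entry of $\bs G$ is used once. So each new column is standard Gaussian given $\mathcal S$ and everything revealed before it.
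\end{proof}

For $0\le t,j\le T$ and $\bs c,\bs c'\in\R^N$, define
\begin{align*}
F^1_t(\bs c)&=\|h_t(\bs\Psi\bs c)\|^2,\qquad F^2_t(\bs c)=\bs1^\top h_t'(\bs\Psi\bs c),\\
F^3_t(\bs c)&=\bs\Psi^\top h_t(\bs\Psi\bs c)-\bs c\,\bs1^\top h_t'(\bs\Psi\bs c),\\
F^4_{tj}(\bs c,\bs c')&=\bs\Psi^\top\big[h_t'(\bs\Psi\bs c)\odot h_j(\bs\Psi\bs c')\big]\\
&\quad-\bs c\,\bs1^\top\big[h_t''(\bs\Psi\bs c)\odot h_j(\bs\Psi\bs c')\big],
\end{align*}
where $\odot$ is the entrywise product. Expectations of these quantities are always taken over $(\bs\Psi,\mathcal S)$ with $\bs c,\bs c'$ held fixed. Gaussian integration by parts in each row of $\bs\Psi$ gives
\begin{equation}\label{eq:stein}
\E F^3_t(\bs c)=\bs0,\qquad\E F^4_{tj}(\bs c,\bs c')=\Gamma_{tj}(\bs c,\bs c')\,\bs c',
\end{equation}
where $\Gamma_{tj}(\bs c,\bs c')=\E\langle h_t'(\bs\Psi\bs c),h_j'(\bs\Psi\bs c')\rangle$. We also use the $d\times2N$ matrix
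\[
\bs\Xi=[\,\bs\Phi/\sqrt d,\ \bar{\bs w}_0,\dots,\bar{\bs w}_T\,].
\]

\begin{lemma}\label{lem:event}
With probability at least $1-\exp\{-d/\alpha^{46}\}$, the following hold.

(i) $\|\bs\Xi^\top\bs\Xi-\bs I\|\le\varepsilon$, $\|\bs G\|\le\varepsilon\sqrt d$ and $\|\bs\Psi\|\le2\sqrt n$.

(ii) For all $t,j$ and all $\|\bs c\|,\|\bs c'\|\le2$, each of $F^1,\dots,F^4$ is within distance $\varepsilon d$ of its expectation.
\end{lemma}
\begin{proof}
For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix are within $\sqrt b+x$ of $\sqrt a$, except with probability $2e^{-x^2/2}$ \cite{ver}. Take $x=\varepsilon\sqrt d/10$. We have $\sqrt{2N}\le x$ by Assumption \ref{as3}, and $e^{-m}\le\varepsilon/10$ by \eqref{eq:sizes}. So (i) fails with probability at most $6e^{-\varepsilon^2d/200}$.

For (ii), fix $\bs c,\bs c'$, and pair $F^3$ and $F^4$ with a fixed unit vector. Each quantity is then a sum of $n$ independent terms. By Proposition \ref{p1}, each term is bounded by $\alpha^4(|Z|+2)$ for a standard Gaussian $Z$. Hoeffding's inequality for sub-Gaussian sums \cite{ver} bounds the probability of a deviation above $\varepsilon d/4$ by
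\[
2\exp\{-c_0\varepsilon^2d^2/(n\alpha^8)\}=2\exp\{-c_0d/\alpha^{45}\},
\]
with $c_0>0$ absolute.

When $\|\bs\Psi\|\le2\sqrt n$, all four quantities are Lipschitz in $(\bs c,\bs c')$ with constant $O(n\alpha^4)=O(d\alpha^5)$. So are their expectations. It thus suffices to control $\bs c,\bs c'$ on an $\varepsilon\alpha^{-6}$-net of the ball, and the unit vector on a $1/2$-net of the sphere. Including the choices of $t$ and $j$, this gives $\exp\{O(\alpha^3\ln\alpha)\}$ events. Since $d/\alpha^{45}\ge\alpha^5$, a union bound completes the proof.
\end{proof}

The rest of the argument is deterministic. Define the Gaussian part of the error by
\[
\bar{\bs e}_t=\frac{\omega_{t-1}}d\bs\Phi\bs U^\top\bs g_{t-1}+\nu_t\bar{\bs w}_t .
\]

\begin{lemma}\label{lem:ind}
On the event of Lemma \ref{lem:event}, for every $0\le t\le T$, we have $\nu_t^2\ge\gamma$ and
\begin{equation}\label{eq:hyp}
\bs e_t=\bar{\bs e}_t+\sum_{j<t}a_{tj}\bar{\bs e}_j\quad\text{with}\quad\sum_{j<t}|a_{tj}|\le\eta .
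\end{equation}
In addition, $\big|\|\bs e_t\|-1\big|\le3\eta$.
\end{lemma}
\begin{proof}
We prove the first two claims by induction; the third follows from them in Step 1. They hold for $t=0$, since $\bar{\bs e}_0=\bs e_0$ and $\nu_0=1$. Assume that they hold at all times up to $t$. Steps 1 and 2 apply at each of these times, with the same constants.

\emph{Step 1: geometry of the iterates.}
For $j\le t$, the vector $\bar{\bs e}_j$ is the image under $\bs\Xi$ of a vector with two blocks. The first block is $\omega_{j-1}\bs U^\top\bs g_{j-1}/\sqrt d$. The second has the single nonzero entry $\nu_j$, in position $j$. This vector has norm one, by \eqref{eq:rec} and $\nu_j>0$. Lemma \ref{lem:event}(i) gives
\begin{equation}\label{eq:ebar}
\begin{gathered}
\big|\|\bar{\bs e}_j\|-1\big|\le\varepsilon,\\
\|\bs U\bs\Phi^\top\bar{\bs e}_j-\omega_{j-1}\bs g_{j-1}\|\le\varepsilon\sqrt d .
\end{gathered}
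\end{equation}
The second blocks have disjoint supports, so
\[
\Big\|\sum_{j\le t}x_j\bar{\bs e}_j\Big\|^2\ge(1-\varepsilon)\gamma\sum_{j\le t}x_j^2 .
\]
Thus $\bar{\bs e}_0,\dots,\bar{\bs e}_t$ form a basis of their span $\mathcal V_t$. For $\bs x\in\mathcal V_t$, let $|\bs x|_1$ be the $\ell_1$ norm of its coordinates in this basis. Then
\begin{equation}\label{eq:l1}
|\bs x|_1\le\sqrt{2N/\gamma}\,\|\bs x\|\le2\alpha^2\|\bs x\| .
\end{equation}
By \eqref{eq:hyp}, $\bs e_0,\dots,\bs e_t$ are also a basis of $\mathcal V_t$, and hence so are $\bs v_0,\dots,\bs v_t$.

Put $\bs c_t=\bs V^\top\bs e_t$, so that $\bs e_t=\bs V\bs c_t$. By \eqref{eq:hyp} and \eqref{eq:ebar}, $\|\bs c_t\|=\|\bs e_t\|$ is within $3\eta$ of one. Multiply \eqref{eq:AV} by $\bs c_t$ and use \eqref{eq:ebar}. The Onsager term in \eqref{eq:rec} cancels, leaving
\begin{equation}\label{eq:z}
\bs z_t=\bs\Psi\bs c_t+\sum_{1\le j<t}a_{tj}\omega_{j-1}\bs g_{j-1}+\bs\zeta_t,
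\end{equation}
with $\|\bs\zeta_t\|\le4\varepsilon\sqrt d$. Write $\bar{\bs g}_t=h_t(\bs\Psi\bs c_t)$. Since $\|\omega_{j-1}\bs g_{j-1}\|\le\sqrt d$, we obtain
\begin{equation}\label{eq:close}
\|\bs z_t-\bs\Psi\bs c_t\|\le2\eta\sqrt d,\quad\|\bs g_t-\bar{\bs g}_t\|\le2\alpha^2\eta\sqrt d .
\end{equation}
If $t=T$ we are done, so assume $t<T$.

\emph{Step 2: the step size and the injected noise.}
The functions $h_{t,i}^2$, $h_{t,i}'$ and $(h_{t,i}')^2$ are $2\alpha^4$-Lipschitz. Replacing $\bs z_t$ by $\bs\Psi\bs c_t$ therefore changes their sums over $i$ by $O(\alpha^5\eta d)$. Replacing $\|\bs c_t\|Z$ by $Z$ changes the sums of their expectations by the same order. Here $\alpha^5\eta=\alpha^{-6}$. Lemma \ref{lem:event}(ii), Proposition \ref{p2} and \eqref{eq:flat} now give
\[
\|\bs g_t\|^2/d=\mu+O(\alpha^{-6}),\qquad D_t/d=\mu+O(\alpha^{-6}).
\]
Likewise, \eqref{eq:stab} and the Cauchy--Schwarz inequality give
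\[
|\Gamma_{tj}(\bs c_t,\bs c_j)|/d\le\mu+O(\alpha^{-6}),\qquad j\le t .
\]
As $\mu>1$, for all $j\le t$ we have $D_j>0$ and
\[
\omega_j=(\sqrt r/\mu)(1+O(\alpha^{-6}))\le1 .
\]
Using \eqref{eq:mu} and $\gamma\ge1/\alpha$, we conclude that
\begin{equation}\label{eq:gain}
\begin{gathered}
\omega_t^2\|\bs g_t\|^2/d\le1-2\gamma,\\
\omega_t\omega_j|\Gamma_{tj}(\bs c_t,\bs c_j)|/d\le1-2\gamma .
\end{gathered}
\end{equation}
The first bound shows that $\nu_{t+1}^2\ge\gamma$.

\emph{Step 3: the new residual.}
Let $\bs x=\bs e_{t+1}-\bar{\bs e}_{t+1}$. Since $\sqrt r=\omega_tD_t/d$, equations \eqref{eq:rec} and \eqref{eq:AU} give
\begin{align}
\bs x&=\frac{\omega_t}d\big[(\bs A^\top\bs U-\bs\Phi)\bs U^\top\bs g_t+D_t\bs e_t\big]\nonumber\\
&=\frac{\omega_t}d\bs V\big[\bs\Psi^\top\bs g_t+D_t\bs c_t-\bs G^\top\bs U^\top\bs g_t\big].\label{eq:x}
\end{align}
The vector $\bs U^\top\bs g_t$ is supported on the indices $0,\dots,t$. So the first line and Lemma \ref{lem:gauss} show that $\bs x\in\mathcal V_t$. In the second line, the term containing $\bs G$ contributes at most $\varepsilon$ in norm.

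To expand the other two terms, put
\[
\bs\rho=\sum_{1\le j<t}a_{tj}\omega_{j-1}\bar{\bs g}_{j-1}.
\]
Its entries are at most $\alpha^2\eta$ in absolute value. By \eqref{eq:z} and \eqref{eq:close},
\[
\|\bs z_t-\bs\Psi\bs c_t-\bs\rho\|\le(2\alpha^2\eta^2+4\varepsilon)\sqrt d=O(\varepsilon\sqrt d).
\]
For $f=h_t$ and for $f=h_t'$, Taylor's formula and Proposition \ref{p1} give
\begin{multline*}
\|f(\bs z_t)-f(\bs\Psi\bs c_t)-f'(\bs\Psi\bs c_t)\odot\bs\rho\|\\
=O\big(\alpha^2\varepsilon\sqrt d+\alpha^6\eta^2\sqrt n\big)=O(\alpha^{-16}\sqrt n).
\end{multline*}
Both $\bs\Psi^\top$ and $\bs c_t\bs1^\top$ have norm at most $2\sqrt n$. Hence, up to an error of norm $O(\alpha^{-15}d)$, the vector $\bs\Psi^\top\bs g_t+D_t\bs c_t$ equals
\[
F^3_t(\bs c_t)+\sum_{1\le j<t}a_{tj}\omega_{j-1}F^4_{t,j-1}(\bs c_t,\bs c_{j-1}).
\]
Lemma \ref{lem:event}(ii) lets us replace $F^3$ and $F^4$ by their expectations \eqref{eq:stein}, at a further cost of $2\varepsilon d$. Substituting in \eqref{eq:x},
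\[
\bs x=\sum_{1\le j<t}a_{tj}\frac{\omega_t\omega_{j-1}\Gamma_{t,j-1}(\bs c_t,\bs c_{j-1})}d\,\bs e_{j-1}+\bs x',
\]
with $\|\bs x'\|=O(\alpha^{-15})$.

\emph{Step 4: contraction.}
Since $\bs x$ and all the $\bs e_{j-1}$ lie in $\mathcal V_t$, so does $\bs x'$. By \eqref{eq:l1}, $|\bs x'|_1=O(\alpha^{-13})=O(\eta/\alpha^2)$. By \eqref{eq:hyp}, $|\bs e_{j-1}|_1\le1+\eta$. The second bound in \eqref{eq:gain} then yields
\[
|\bs x|_1\le(1-2\gamma)(1+\eta)\eta+O(\eta/\alpha^2)\le\eta,
\]
because $\gamma\ge1/\alpha$ and $\alpha$ is large. This is \eqref{eq:hyp} at time $t+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
On the event of Lemma \ref{lem:event}, Lemma \ref{lem:ind} gives
\[
\|\hat{\bs\beta}-\bs\beta\|=\sqrt{\sigma_T}\,\|\bs e_T\|\le2e^{-S-m}\le e^{-nR/d}.
\]
The event fails with probability at most $\exp\{-d/\alpha^{46}\}=\exp\{-n/\alpha^{47}\}$.
\end{proof}

\subsection{Performance of GAMP for Power-Allocated SPARCs}\label{app:pa}
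We now treat an ordinary SPARC with $L$ sections of fixed size $M\ge2$, over a fixed channel $W_i=W$. In this section $\alpha$ is a free constant satisfying Assumption \ref{as2}. It determines the modulator, the output function and the numbers in \eqref{eq:sched} as before. The results of Section \ref{sec:se} do not involve $d$, so they still apply.

The matrix $\bs A\in\R^{n\times LM}$ has i.i.d.\ standard Gaussian entries. Section $\ell$ of $\bs\beta$ has one nonzero entry, equal to $\sqrt{P_\ell}$, where
\[
P_\ell=\frac{2S}Le^{-2S\ell/L}.
\]
The channel inputs are given by \eqref{eq:enc}, and $n,L\to\infty$ with $L\ln M/n\to R$.

Let $\mathrm{mmse}(x)$ be the minimum mean squared error for a uniformly random basis vector of $\R^M$, observed in Gaussian noise of variance $1/x$ per entry. The SE starts from $\phi_0=1-e^{-2S}$ and reads
\[
\phi_{t+1}=\int_0^12Se^{-2Su}\,\mathrm{mmse}\big(2\alpha f_te^{-2Su}\ln M\big)\dd u,
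\]
where $f_t=\fo(\phi_t)$. The decoder is standard GAMP, without injected noise. Starting from $\bs\beta^0=\bs0$ and $\bs s^{-1}=\bs0$, it computes
\begin{gather*}
\bs p^t=\bs A\bs\beta^t-\phi_t\bs s^{t-1},\qquad s_i^t=g^i_{\mathrm{out}}(p_i^t,y_i,\phi_t),\\
\bs\beta^{t+1}=\bs g^t_{\mathrm{in}}\big(\bs\beta^t+\bs A^\top\bs s^t/(nf_t)\big).
\end{gather*}
Here $\bs g^t_{\mathrm{in}}$ is the posterior mean of a uniform message in Gaussian noise of variance $1/(nf_t)$. At the end, the decoder selects the largest entry of each section. Let $\epsilon_{\mathrm{sec}}$ be the fraction of wrong sections.

\begin{theorem}\label{thm:pa}
Let $M\ge2$, $\epsilon>0$ and $R+\Delta\le I(P,W)$. Let $\alpha$ be sufficiently large in terms of $q,R,\Delta,\epsilon$. Then there is $t\le T$, independent of $n$, such that after $t$ iterations $\mathbb P(\epsilon_{\mathrm{sec}}>\epsilon)\to0$ as $n\to\infty$.
\end{theorem}

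We use the following special case of \cite[Theorem 1]{bmn}. Let $\tilde{\bs A}$ have $n$ rows, i.i.d.\ $\mathcal N(0,1/n)$ entries, and an aspect ratio converging in $(0,\infty)$. Let $E_t$ and $H_t$ be deterministic maps, Lipschitz uniformly in $n$, with $E_0$ constant and $H_{-1}=0$. Assume that $n^{-1}\E\langle E_s(\bs X),E_t(\bs X')\rangle$ and $n^{-1}\E\langle H_s(\bs X),H_t(\bs X')\rangle$ converge whenever the pairs $(X_k,X_k')$ are i.i.d.\ centered Gaussian with a fixed covariance. With $\bs Z$ standard Gaussian, define
\begin{align*}
\phi_t&=\lim n^{-1}\E\|E_t(\sqrt{f_{t-1}}\bs Z)\|^2,\\
f_t&=\lim n^{-1}\E\|H_t(\sqrt{\phi_t}\bs Z)\|^2,
\end{align*}
and assume that these are positive. Let $o_t$ and $o_t'$ be $n^{-1}$ times the expected divergences of $E_t$ and $H_t$ at these Gaussian arguments. Then the recursion
\begin{equation}\label{eq:bmn}
\begin{aligned}
\bs z^t&=\tilde{\bs A}E_t(\bs x^t)-o_tH_{t-1}(\bs z^{t-1}),\\
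\bs x^{t+1}&=\tilde{\bs A}^\top H_t(\bs z^t)-o_t'E_t(\bs x^t)
\end{aligned}
\end{equation}
satisfies $n^{-1}\|E_t(\bs x^t)\|^2\to\phi_t$ in probability, for each fixed $t$.

\begin{proof}[Proof of Theorem \ref{thm:pa}]
The I-MMSE relation \cite{gsv} gives $\int_0^\infty\mathrm{mmse}=2\ln M$. Changing variables in the SE, we get
\[
\phi_{t+1}\le\frac1{\alpha\fo(\phi_t)}.
\]
So this SE is bounded by that of the identity denoiser. By Lemma \ref{lem:se}, $\phi_{t+1}\le\phi_t/r$ whenever $\phi_t\in[\sigma_T,\sigma_0]$. Since $\phi_0\le\sigma_0$, there is a first $t\le T$ with $\phi_t\le\sigma_T$. All $\phi_j$ and $f_j$ up to this time are positive, because $\mathrm{mmse}$ is positive and $\fo$ is non-increasing with $\fo(\sigma_0)>0$.

Fix the message and condition on the triples $(\lambda_i,\xi_i,y_i)$, which are i.i.d.\ and independent of $\bs A$. Put $\tilde{\bs A}=\bs A/\sqrt n$, $\bs z^j=\bs p^j-\bs A\bs\beta$, $E_0=-\sqrt n\bs\beta$ and
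\[
E_{j+1}(\bs x)=\sqrt n\big[\bs g^j_{\mathrm{in}}\big(\bs\beta+\bs x/(f_j\sqrt n)\big)-\bs\beta\big].
\]
Let $H_j$ be the map from $\bs z^j$ to $\bs s^j$, which is determined by the triples.

The maps $H_j$ are bounded entrywise and uniformly Lipschitz, by Proposition \ref{p1}. The maps $E_j$ are uniformly Lipschitz because $nP_\ell$ is bounded. The required limits exist by convergence of Riemann sums for $E_j$, and almost surely by the law of large numbers for $H_j$. They agree with the SE above, as the symmetry of the sections makes the error independent of the message.

Proposition \ref{p2} gives $o_j'\to-f_j$. The Jacobian of a posterior mean in Gaussian noise is the posterior covariance divided by the noise variance, so $o_j\to\phi_j$ for $j\ge1$. Our decoder is \eqref{eq:bmn} with the coefficients replaced by these limits. Since $\|\tilde{\bs A}\|$ is bounded in probability and the maps are Lipschitz, this replacement changes a fixed number of iterates by $o(\sqrt n)$ in probability. Hence $\|\bs\beta^t-\bs\beta\|^2\to\phi_t$ in probability.

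A wrong section contributes at least $P_\ell/4\ge P_L/4$ to the squared error. Therefore
\[
\epsilon_{\mathrm{sec}}\le\frac{2e^{2S}}S\|\bs\beta^t-\bs\beta\|^2 .
\]
The right side converges in probability to at most $2e^{-2m}/S$, which is below $\epsilon$ for large $\alpha$.
\end{proof}

\end{document}
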